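# Fragile LQG Controllers Need Not Be Hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess cost of a learned Linear Quadratic Gaussian (LQG) controller is governed by $\operatorname{tr}(H\,\mathsf{FI}^{-1})$, where $H$ is the Hessian of the cost and $\mathsf{FI}$ is the Fisher information of the experiment. Lee, Tsiamis, Matni, Morari and Lygeros showed that this quantity diverges on Doyle's fragile example under a fixed exploration policy. We ask whether the divergence survives when the learner chooses the experiment and pays for it in the LQG cost. We determine, up to a dimension factor, the best constant in an inequality $H\preceq 2\lambda\,\mathsf{FI}$ valid for all parameterizations at once. It is controlled by the optimal $\mathcal H_\infty$ performance of the plant, whatever the stability margins of the LQG controller. We then show that fragility does not return through the burn-in time. Given a stabilizing controller and a noisy record of the penalized signal, a learner can find an $\varepsilon$-optimal controller from $\tilde O(1/\varepsilon)$ samples at bounded cost per sample. The smallest control weight and sensor noise level enter only through logarithms.

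## I. Introduction

An optimal LQG controller can have arbitrarily small stability margins [2], so synthesizing it may require a very accurate model. Lee et al. [1] turned this observation into a statistical lower bound. On their version of Doyle's example, with control weight and sensor noise variance $\sigma$, a fixed exploration policy leaves an excess cost of order $\sigma^{-3/2}/n$ after $n$ samples.

However, a controller with good disturbance rejection can have very high gain only where actuation is cheap or sensing is precise. These are also the places where information is cheap to acquire. We show that the two effects cancel.

### A. Contributions

- We characterize the worst ratio of Hessian to Fisher information, over all parameterizations, under the best linear experiment of a given cost (Theorem 1).
- We give a finite-sample guarantee for multivariable plants with entirely unknown dynamics and noise model (Theorem 2). It requires no lower bound on controllability, observability, or the margins of the optimal controller.
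- We separate two hard instances of [1]. For Doyle's example, the factor $\sigma^{-3/2}$ becomes $\log^2(1/\sigma)$. The non-minimum phase example stays hard under every experiment whose cost is comparable to the optimum.

### B. Related Work

*Learning to control.* The LQG guarantees of [3], [4] depend polynomially on the decay rate or the robustness of the optimal closed loop, and so deteriorate polynomially on Doyle's example. Task-optimal experiments for fully observed systems are developed in [5]. Singular control weights are treated in [6], also under full observation, through the condition $\ker\mathsf{FI}\subseteq\ker H$. Our first theorem is a quantitative relative of that condition. Regret exponents for partially observed families are classified in [7], with constants that depend on the family. We know of no earlier LQG guarantee that is only logarithmic in both the control weight and the sensor noise.

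*Identification for control.* Experimenting with the optimal controller is known to be optimal for minimum variance control [8]–[10]. Designing the information matrix to dominate a cost Hessian is the principle of application-oriented design [11]. Theorem 1 determines what such domination costs for LQG control.

*Techniques.* Our algorithm becomes gradually more aggressive, as in the windsurfer approach [12], although it changes only the probing signal. Repeatedly halving a ridge term is borrowed from recursive preconditioning [13]. We also use a truncated pole-zero notch filter [14] and the classical likelihood analysis over a finite net [15].

**Notation.** Transfer functions are written $f=\sum_k f_k\zeta^k$ in the delay $\zeta$, and $\Pi_i f$ keeps the lags $k\ge i$. A real rational $f$ is *stable* if it has no pole in $|\zeta|\le1$, and a *unit* if its inverse is also stable. The stable functions with $f_0=0$ form $\mathcal S_0$. The symbol $\int$ averages over the unit circle, $\langle f,f'\rangle=\int\operatorname{tr}(f^*f')$ has norm $\|\cdot\|_2$, and $\|f\|_\infty$ is the peak operator norm. Outside state-space equations, $C$ denotes a universal constant that may change between lines.

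## II. Problem Formulation

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
with stage cost $x^\top Qx+u^\top Ru$ and Gaussian white noises. As in [1], we assume $R\succ0$, $\Sigma_v\succ0$, and the usual stabilizability and detectability conditions. Controllers are rational, strictly causal maps from $y$ to $u$.

### A. Assumptions

**Assumption 1 (Recorded cost signal).** During experiments, but not in deployment, the learner records $z_t=(Q^{1/2}x_t,R^{1/2}u_t)+\nu v'_t$. Here $v'$ is independent standard Gaussian white noise and $\nu>0$.

The average of $\mathbf E\|z_t\|^2$ differs from the LQG cost by a constant, so we take it as the cost $J$.

If the cost penalizes $y$ and $u$, no additional sensor is needed: the learner forms the penalized signal and adds $\nu v'$ itself. For a cost on hidden states, some such assumption is unavoidable. A parameter that only changes the state coordinates can alter the optimal controller while leaving the law of $(y,u)$ fixed; see also [7, Remark 3].

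**Assumption 2 (Initial controller).** A stabilizing controller $K_0$ is known.

Complete a left coprime factorization of $K_0$ to a doubly coprime one. This gives a known, stably invertible change of the signals $(u,y)$ under which $K_0$ becomes the zero controller. Stabilizing controllers and their costs are preserved [16], [17]. We keep the names $u,y$ and obtain a model of the following form.

**Definition 1 (Instance).** An instance is a system
$$s=\begin{bmatrix}z\\y\end{bmatrix}=Pu+Le,\qquad P=\begin{bmatrix}P_z\\P_y\end{bmatrix},\quad L=\begin{bmatrix}L_z\\L_y\end{bmatrix},$$
where $e$ is standard Gaussian white noise, $L$ is a unit, $P$ is stable, $P_y\in\mathcal S_0$, and $P_z^*P_z\succ0$ on the circle. Its noise spectrum is $\Phi=LL^*$, and $u,s$ have dimensions $d_u,d_s$. It has *order* $d$ if $[P\ L]$ has a realization with $d$ states.

### B. Review of LQG optimal control

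Factor $P_z=GW_u$ and $L_y=W_yV$, where $W_u,W_y$ are units and $G,V$ are stable with $G^*G=I$ and $VV^*=I$. For an instance of order $d$, each factor has a realization with $d$ states. The factors $L$ and $W_u$ can be realized with the state matrix of the instance [16, Ch. 21].

The stabilizing controllers are
$$u=W_u^{-1}DW_y^{-1}(y-P_yu),\qquad D\in\mathcal S_0, \tag{1}$$
and the corresponding map from $e$ to $z$ is $Z_K=L_z+GDV$. The optimal parameter and closed loop are
$$U=-\Pi_1(G^*L_zV^*),\qquad Z=L_z+GUV.$$
With $J^\star=\|Z\|_2^2$, every $D\in\mathcal S_0$ satisfies
$$\langle Z,GDV\rangle=0,\qquad J(K)-J^\star=\|Z_K-Z\|_2^2=\|D-U\|_2^2. \tag{2}$$
Let $\gamma_{\rm opt}=\inf_K\|Z_K\|_\infty$ be the best $\mathcal H_\infty$ performance of any stabilizing controller.

### C. Objective

A *family* is a set of instances whose realization is analytic in $\theta\in\mathbb R^{d_\theta}$, with $P_z(0)$ constant. The last condition reflects that $R$ is known. As in [1], $H$ is the Hessian at $\theta^\star$ of $\theta\mapsto J(K_\theta,\theta^\star)$, where $K_\theta$ is optimal for $\theta$.

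A *linear experiment* is a stabilizing controller together with an independent stationary Gaussian probe of rational spectrum. Its *price* is its average cost minus $J^\star$, and $\mathsf{FI}$ is its Fisher information per sample. The first-order excess cost of certainty equivalence after $n$ samples is $\operatorname{tr}(H\,\mathsf{FI}^{-1})/(2n)$, and [1] proves a local minimax lower bound of half this value. Our question is:

> *Can fragility make learning hard when the learner may run any experiment of moderate LQG cost?*

## III. Guarantees Without Margins

### A. The Hessian and the Fisher information

Fix an instance and $b>0$. Let $\lambda(b)$ be the infimum of those $\lambda$ for which a single linear experiment of price at most $b$ satisfies $H\preceq2\lambda\,\mathsf{FI}$ for every family through the instance. Define
$$\Gamma=G^*Z,\qquad \Upsilon=\Pi_2(Z^*ZV^*).$$

**Theorem 1 (Price of a parameter).** *Every instance satisfies*
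$$\max\Big\{\|\Gamma\|_\infty^2,\ \frac{d_u\|\Upsilon\|_2^2}{d_s\,b}\Big\}\le\lambda(b)\le 2\|\Gamma\|_\infty^2+\frac{d_u\|\Upsilon\|_2^2}{b}.$$
*The upper bound is achieved by adding a probe to the optimal controller. In particular, for an instance of order $d$, one experiment of cost at most $2J^\star$ gives, for every family,*
$$H\preceq 2(d_u+2)\|Z\|_\infty^2\,\mathsf{FI}\preceq 2(d_u+2)(4d+3)^2\gamma_{\rm opt}^2\,\mathsf{FI}. \tag{3}$$

Here $\Gamma$ is the part of the optimal response that a controller with preview of the noise could cancel. The term $\Upsilon$ vanishes when $Z^*Z$ is constant. The lower bound ranges over all families of instances, including those with correlated noises.

By (3), $\operatorname{tr}(H\,\mathsf{FI}^{-1})$ is at most $d_\theta\gamma_{\rm opt}^2$ times a dimension factor whenever $\mathsf{FI}$ is invertible. Learning can therefore be asymptotically hard only if *every* controller has poor $\mathcal H_\infty$ performance.

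### B. A finite-sample guarantee

The experiment in Theorem 1 uses the fragile controller that we are trying to learn, so the difficulty might merely have moved into the burn-in time. The next result rules this out.

**Definition 2 (Model class).** For $\tau\ge1$ and $\kappa\ge\max\{2,\gamma_0\}$, the class $\mathcal C(d,\tau,\gamma_0,\kappa)$ consists of the instances with $\Phi=P_nP_n^*$ and
$$[P\ \ P_n]=\mathbf D+\zeta\mathbf C(I-\zeta\mathbf A)^{-1}\mathbf B,$$
where there are $d$ states, the input, noise and output dimensions are at most $d$, and:

1. $\mathbf A$ has spectral radius at most $1-1/\tau$, and $\|L_z\|_\infty\le\gamma_0$;
2. the four matrices, $(I-\zeta\mathbf A)^{-1}$ and $[P\ P_n]$ have norm at most $\kappa$ on the circle;
3. $\Phi\succeq\kappa^{-2}I$ and $P_z^*P_z\succeq\kappa^{-2}I$ on the circle.

Thus $\tau$ and $\gamma_0$ are the time constant and disturbance gain of the loop closed by $K_0$. Small values of $R$ and $\Sigma_v$ are absorbed by $\kappa$.

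Data come in independent episodes of length $T$, each starting from the steady state under $K_0$. Put $\gamma=(4d+2)\gamma_0$.

**Theorem 2 (Finite-sample guarantee).** *Let $b>0$, $0<\varepsilon\le\gamma^2$ and $0<\delta<1/2$. Algorithm 1 uses*
$$n=\tilde O\Big(d^3\Big(1+\frac{d\gamma^2}{b}\Big)\Big(\tau+\frac{d^2\gamma^2}{\varepsilon}\Big)\Big)$$
*samples. On every instance in $\mathcal C(d,\tau,\gamma_0,\kappa)$, with probability at least $1-\delta$:*

1. *in each round, the probe adds conditional expected cost at most $b$ per sample to the cost of $K_0$, including the response after the episode ends;*
2. *the returned time-invariant controller is stabilizing and satisfies $J(K)-J^\star\le\varepsilon$.*

*The notation $\tilde O$ hides logarithmic factors, and the dependence on $\kappa$ is $O(\log^2\kappa)$.*

To state the algorithm, let $\ell$ be the least integer with
$$\ell\ge\tau\log(4d),\qquad \frac{\ell}{1+\log\ell}\ge \frac{Cd^2\gamma^2}{\varepsilon},$$
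for a sufficiently large $C$, and set
$$T=10d\ell,\quad \beta=\min\Big\{\gamma^2,\frac b{2d}\Big\},\quad N=\Big\lceil \frac{Cd^2\gamma^2}{\beta}\log\frac{d\kappa T\gamma^2}{\beta\delta}\Big\rceil .$$
With $r=1-(\log\ell)/\ell$, define
$$g_a(\zeta)=(1-a\zeta)\sum_{i=0}^{\ell-1}(ra\zeta)^i .$$
For a given instance, let $g^o$ and $g^c$ be the products of $g_a$ over the $d$ eigenvalues of the stable state matrices of $L^{-1}$ and $W_u^{-1}$, respectively. We call the real polynomial $g=g^og^c$ the *notch* of the instance.

**Algorithm 1.** Start with $\hat P_z=0$. For $j=0,\dots,\bar\jmath=\lceil2\log_2\kappa\rceil$:

1. Put $\mu_j=2^{-j}\kappa$. For input sequences $x$ supported on $[0,T/2)$, define the matrix $\mathsf M_j$ by $\|x\|_{\mathsf M_j}^2=\|\hat P_zx\|_{\ell_2}^2+\mu_j^2\|x\|^2$.
2. Run $N$ episodes with input drawn from $\mathcal N(0,\beta\mathsf M_j^{-1})$ on $[0,T/2)$ and zero afterwards.
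3. Replace the model by the maximum likelihood estimate from these episodes, over the finite subset of $\mathcal C$ given in Lemma 3.

Return the controller (1) of the final model with parameter $D=\hat g^2\hat U$.

**Remark 1 (Scope).** The feedback remains $K_0$ throughout learning. The probes have bounded cost, but may have large amplitude where inputs are cheap. The guarantee is statistical: step 3 is not claimed to run in polynomial time, and the powers of $d$ are not optimized.

## IV. Computing the Hessian and the Information

Using the factors of the nominal instance, change signals to
$$y'=W_y^{-1}(y-P_yu),\qquad u'=W_uu-Uy'.$$
This known transformation is a unit and is block diagonal at $\zeta=0$. Near $\theta^\star$, it and its inverse carry families to families. It preserves costs and information.

In these *centered coordinates* the nominal instance is
$$z=Ze+Gu,\qquad y=Ve.$$
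Its noise factor $L=\left[\begin{smallmatrix}Z\\V\end{smallmatrix}\right]$ is a unit, being a block triangular unit times the old factor. The optimal controller is zero. A linear experiment has the form $u=Dy+\text{probe}$ with $D\in\mathcal S_0$, and by (2) its price is $\mathbf E\|u_t\|^2$.

**Proposition 1 (Centered characterization).** *For a scalar parameter in centered coordinates, put $Y=L^{-1}\dot P\in\mathcal S_0$ and $\Xi=L^{-1}\dot\Phi L^{-*}$. Then*
$$H=2\|\Pi_1(Y^*\Upsilon+\Gamma\,\Xi\,V^*)\|_2^2, \tag{4}$$
$$\mathsf{FI}=\mathbf E\big\|((\Pi_1\Xi)e+Yu)_t\big\|^2+\tfrac12\|\Xi_0\|_F^2. \tag{5}$$

*Proof.* Take $\theta^\star=0$. The Youla parameter $\mathcal Q_\theta=K_\theta(I-P_{y,\theta}K_\theta)^{-1}$ solves the normal equation
$$\Pi_1(P_z^*P_z\,\mathcal Q_\theta\,\Phi_{yy})=-\Pi_1(P_z^*\Phi_{zy}),$$
with all coefficients evaluated at $\theta$. On strictly causal, absolutely summable sequences, the operator on the left is smooth in $\theta$ and is the identity at $0$. The right side vanishes at $0$. Hence $\mathcal Q_\theta=\theta\dot{\mathcal Q}+O(\theta^2)$, where
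$$\dot{\mathcal Q}=-\Pi_1(\dot P_z^*\Phi_{zy}+G^*\dot\Phi_{zy})=-\Pi_1(Y^*Z^*ZV^*+\Gamma\,\Xi\,V^*).$$
All lags of $Y^*$ are negative, so $Z^*ZV^*$ may be replaced by $\Upsilon$. Also $K_\theta=\theta\dot{\mathcal Q}+O(\theta^2)$, and its nominal excess cost is $\|K_\theta\|_2^2$. This proves (4).

The innovation is $L_0L^{-1}(s-Pu)$, with covariance $L_0L_0^\top$. Since $\Xi=L^{-1}\dot L+(L^{-1}\dot L)^*$, the normalized derivative of the innovation is $-(\Pi_1\Xi)e-Yu$. The normalized derivative of its covariance is $\Xi_0$. The Gaussian prediction-error formula for the information [1], [18] gives (5). ∎

## V. Examples

### A. Doyle's example

The instance of [1] has $\theta^\star=1$ and
$$A=\begin{bmatrix}2&1\\0&2\end{bmatrix},\quad B=\begin{bmatrix}0\\\theta\end{bmatrix},\quad C=[1\ \ 0],\quad Q=\Sigma_w=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad R=\Sigma_v=\sigma.$$
Its Hessian is $H=2048\sigma^{-3/2}+O(\sigma^{-1})$.

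**Proposition 2.** *As $\sigma\to0$:*

1. *Under the optimal controller, with no probe and only $(y,u)$ recorded, $H/\mathsf{FI}\to128$.*
2. *Under a fixed stabilizing controller with no probe, $H/\mathsf{FI}=\Omega(\sigma^{-3/2})$, even if $z$ is recorded with $\nu=1$.*
3. *From that fixed controller, with $\nu=b=1$, Algorithm 1 needs $\tilde O(\varepsilon^{-1})\log^2(1/\sigma)$ samples, with hidden factors independent of $\sigma$.*

*Proof.* Part 1 combines two calculations in [1]. The joint covariance defining their Hessian is $\Sigma_H=16\sigma^{-3/2}v_1v_1^\top+O(\sigma^{-1})$, with $v_1=(0,0,1,2)^\top$. Their formula for the information under the optimal policy reduces to $[0\ C]\Sigma_H[0\ C]^\top/\Sigma_e$, and $\Sigma_e\to1$. Thus $\mathsf{FI}\sim16\sigma^{-3/2}$.

For part 2, write the plant with a scalar standard noise $w$ as
$$(1-2\zeta)^2y=\theta\zeta^2u+\zeta(1-\zeta)w+(1-2\zeta)^2v.$$
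The noise on the right has spectrum $\chi=|1-\zeta|^2+\sigma|1-2\zeta|^4$. If $u$ has spectrum $\phi_u$, the information in $(y,u)$ is
$$\mathsf{FI}=\int\phi_u/\chi. \tag{6}$$
Under fixed feedback, $u$ is a fixed stable filter of this noise, so $\phi_u=O(\chi)$. If $x_1+x_2$ is also recorded in unit noise, the $2\times2$ open-loop noise spectrum has bounded trace and determinant at least $\chi/81$. Its inverse is $O(1/\chi)$, so $\mathsf{FI}$ remains bounded.

For part 3, the quantities $d,\tau,\gamma_0$ are bounded uniformly over $\sigma\le1$. Both $\Phi$ and $P_z^*P_z$ dominate $\sigma$ times their values at $\sigma=1$. Theorem 2 therefore applies with $\kappa=O(\sigma^{-1/2})$. ∎

Parts 1 and 2 show that the improvement comes from the experiment and not from the additional sensor. Large inputs are necessary: since $\chi\ge\sigma$, (6) gives $H/\mathsf{FI}=\Omega(\sigma^{-1/2})$ under any fixed bound on input power. The optimal controller itself exceeds every such bound as $\sigma\to0$.

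### B. Non-minimum phase example

In this example of [1], $Q=\Sigma_w=I$, and the parameter enters only through
$$x_{2,t+1}=x_{2,t}+\theta x_{1,t}+u_t+w_{2,t}.$$
For a zero at distance $\xi$ from the poles, [1] shows that $H=\Omega(\xi^{-7})$ and $J^\star=O(\xi^{-3})$.

Even with the full state recorded, the information per sample is $\mathbf E x_{1,t}^2$, which is at most the cost of the experiment. Every experiment of cost $O(J^\star)$ therefore has $H/\mathsf{FI}=\Omega(\xi^{-4})$. By (3), $\gamma_{\rm opt}=\Omega(\xi^{-2})$. Here the hardness reflects a limitation shared by all controllers.

## VI. Proofs of the Main Results

### A. Peak gain of the optimal closed loop

**Lemma 1.** *For an instance of order $d$, every controller (1) satisfies $\|D-U\|_\infty\le(4d+2)\|Z_K\|_\infty$. Hence $\|Z\|_\infty\le(4d+3)\gamma_{\rm opt}$. On $\mathcal C$, we have $\|L_z\|_\infty,\|U\|_\infty\le\gamma$ and $\|Z\|_\infty\le2\gamma$.*

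*Proof.* Let $f=G^*Z_KV^*$, so that $\Pi_1f=D-U$ and $\|f\|_\infty\le\|Z_K\|_\infty$. The negative-lag part $f_-$ takes its poles from $G^*$ and $V^*$. Its Hankel operator thus has rank at most $2d$, and its norm is at most $\|f\|_\infty$.

The peak gain of a strictly causal stable system is at most twice the sum of its Hankel singular values [16, Ch. 21]. Applying this to $f_-^*$ gives $\|f_-\|_\infty\le4d\|f\|_\infty$. The first claim follows from $\Pi_1f=f-f_0-f_-$. For the others, use $Z=Z_K-G(D-U)V$, taking $D=0$ on $\mathcal C$. ∎

### B. Proof of Theorem 1

Work in centered coordinates. It suffices to treat scalar families, since a matrix inequality can be checked along each direction.

*Upper bound.* Let $u$ be an independent probe with spectrum $\phi I$, where
$$\phi=\frac{b\,\|\Upsilon\|_F^2}{d_u\|\Upsilon\|_2^2},$$
and $\phi=0$ if $\Upsilon=0$. Its price is at most $b$. By (5),
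$$\mathsf{FI}=\tfrac12\|\Xi\|_2^2+\int\phi\|Y\|_F^2 .$$
By (4),
$$\sqrt{H/2}\le\|\Gamma\|_\infty\|\Xi\|_2+\Big(\frac{d_u\|\Upsilon\|_2^2}{b}\int\phi\|Y\|_F^2\Big)^{1/2}.$$
The Cauchy–Schwarz inequality gives the claimed bound. For (3), take $b=J^\star$ and use $\|\Gamma\|_\infty\le\|Z\|_\infty$, $\|\Upsilon\|_2^2\le\|Z\|_\infty^2J^\star$, and Lemma 1.

*Lower bound.* Fix any linear experiment of price at most $b$. Let $f$ be a real polynomial column vector, $V_1$ the first row of $V$, and $X=\zeta^kfV_1$ with $k\ge1$. The family $(P,L(I+\theta X))$ has $Y=0$ and $\Xi=X+X^*$. Hence $\mathsf{FI}=\|f\|_2^2$, while $H/2\to\|\Gamma f\|_2^2$ as $k\to\infty$. Taking the supremum over $f$ gives $\lambda\ge\|\Gamma\|_\infty^2$.

Next, choose real unit vectors $a,c$ with $\|a^\top\Upsilon\|_2^2\ge\|\Upsilon\|_2^2/d_s$ and $\mathbf E(c^\top u_t)^2\le b/d_u$. The family $(P+\theta\zeta Lac^\top,L)$ has $\Xi=0$ and $Y=\zeta ac^\top$. Thus $H/2=\|a^\top\Upsilon\|_2^2$ and $\mathsf{FI}\le b/d_u$, which gives the second term. ∎

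### C. Technical results for Algorithm 1

Put $\varrho=2d(1+\log\ell)/\ell$. The choice of $\ell$ ensures $\varrho\le1/2$.

**Lemma 2 (Notch).** *The functions $g^oL^{-1}$ and $g^cW_u^{-1}$ are polynomials of degree at most $d\ell$. Each of $g^o,g^c,g$ has peak gain at most $2$, and $\|g-1\|_2^2\le4\varrho$.*

*Proof.* The factors $1-a\zeta$ clear the denominators, and each $g_a$ has degree at most $\ell$. For $|w|\le1$ we have $|1-w|/|1-rw|\le2/(1+r)$. Therefore
$$\|g_a\|_\infty\le\frac{2(1+r^\ell)}{1+r}\le e^{(1+\log\ell)/\ell},$$
and all three peak gains are at most $e^\varrho\le2$. Since $g(0)=1$,
$$\|g-1\|_2^2=\|g\|_2^2-1\le e^{2\varrho}-1\le4\varrho.\qquad∎$$

An episode has the form $\mathbf s=\mathsf P\mathbf u+\mathbf n$, with independent $\mathbf u\sim\mathcal N(0,\beta\mathsf M^{-1})$ and $\mathbf n\sim\mathcal N(0,\mathsf\Sigma)$. Here $\mathsf P$ and $\mathsf\Sigma$ are block Toeplitz matrices with symbols $P$ and $\Phi$.

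For two instances, let $S_1,S_2$ be the covariances of $(\mathbf u,\mathbf s)$. We use the metric [19, Ch. 6]
$$\operatorname{dist}=\|\log(S_1^{-1/2}S_2S_1^{-1/2})\|_F.$$
A linear change of coordinates that whitens $S_1$ turns $S_2$ into
$$\begin{bmatrix}I&\mathsf E^\top\\\mathsf E&\mathsf E\mathsf E^\top+\mathsf\Sigma_1^{-1/2}\mathsf\Sigma_2\mathsf\Sigma_1^{-1/2}\end{bmatrix},\qquad \mathsf E=\sqrt\beta\,\mathsf\Sigma_1^{-1/2}(\mathsf P_2-\mathsf P_1)\mathsf M^{-1/2}. \tag{7}$$
Fix a sufficiently small universal $\alpha\le1/64$, and put $h=\alpha\sqrt\beta/\gamma\le\alpha$. If $\operatorname{dist}\le h$, the matrix in (7) is within $2h$ of $I$ in Frobenius norm. Hence
$$\|\mathsf E\|_F\le2h,\qquad \|\mathsf\Sigma_1^{-1/2}(\mathsf\Sigma_2-\mathsf\Sigma_1)\mathsf\Sigma_1^{-1/2}\|_F\le3h. \tag{8}$$

**Lemma 3 (Estimation).** *There is a finite subset of $\mathcal C$, independent of the data, such that with probability at least $1-\delta$ the estimate in every round is within distance $h$ of the true instance.*

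*Proof.* Let $\delta'=\delta/(2\bar\jmath+2)$. A realization has at most $6d^2$ entries, each bounded by $\kappa$. The norms of $\mathsf\Sigma^{-1}$ and of every possible $\mathsf M_j^{-1}$ are at most $\kappa^C$. By the resolvent identity, $\mathsf P$ and $\mathsf\Sigma$ are $\kappa^C$-Lipschitz in the realization, in operator norm. By (7), there is thus a net in $\mathcal C$ of log-cardinality at most $Cd^2\log(d\kappa TN/\delta)$ that approximates every instance, in every round, within distance $\delta'/\sqrt N\le h/2$.

Let $t_i$ be the logarithms of the eigenvalues of $S_1^{-1}S_2$. The Hellinger affinity of the two Gaussians is $\prod_i\cosh(t_i/2)^{-1/2}$. It lies between $e^{-\operatorname{dist}^2/16}$ and $(1+\operatorname{dist}^2/8)^{-1/2}$.

Condition on the earlier rounds. By the lower estimate on the affinity, the law of the $N$ new episodes is within total variation $\delta'$ of their law under the nearest net point. Under that point, consider a competitor at distance greater than $h/2$ from it. Markov's inequality for the square root of the likelihood ratio shows that the competitor has at least as large a likelihood with probability at most $(1+h^2/32)^{-N/2}$.

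Our choice of $N$ makes the sum of these probabilities over the net at most $\delta'$. The triangle inequality and a union bound over rounds finish the proof. ∎

For two members of $\mathcal C$, define
$$k=\det(I-\zeta^\ell\mathbf A_1^\ell)\det(I-\zeta^\ell\mathbf A_2^\ell).$$
The eigenvalues of $\mathbf A_i^\ell$ have modulus at most $1/(4d)$, so $1/2\le|k|\le2$ on the circle. Moreover, $k$, $kP_i$ and $kL_i$ are polynomials of degree at most $2d\ell$.

**Lemma 4 (Calibration of the probe).** *On the event of Lemma 3, claim 1 of Theorem 2 holds. The true instance and the final model also satisfy*
$$\|x\|_{\mathsf M_{\bar\jmath}}\le6\min\{\|P_zx\|_{\ell_2},\|\hat P_zx\|_{\ell_2}\}. \tag{9}$$

*Proof.* Put $|x|_j^2=\|P_zx\|_{\ell_2}^2+\mu_j^2\|x\|^2$. We show by induction that
$$\tfrac12|x|_j\le\|x\|_{\mathsf M_j}\le2|x|_j .$$
This holds for $j=0$ because $\|P_z\|_\infty\le\kappa$.

Assume it for $j$, and let $\Delta=\hat P_z-P_z$ for the estimate from round $j$. The sequence $k\Delta x$ is supported on $[0,T)$. Causality and the bounds on $|k|$ then show that $\|\Delta x\|_{\ell_2}$ is at most four times the norm of its first $T$ samples. The $z$-rows of $\mathsf\Sigma^{1/2}$ have operator norm at most $\gamma$. So (8) gives
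$$\|\Delta x\|_{\ell_2}\le8\alpha\|x\|_{\mathsf M_j}\le\tfrac14|x|_j\le\tfrac12|x|_{j+1}. \tag{10}$$
The triangle inequality completes the induction.

The probe is independent of the noise, so the cost it adds per episode is
$$\mathbf E\|P_z\mathbf u\|_{\ell_2}^2\le4\,\mathbf E\|\mathbf u\|_{\mathsf M_j}^2=2\beta d_uT\le bT.$$

Finally, $\mu_{\bar\jmath}\le1/\kappa$ implies $|x|_{\bar\jmath}\le\sqrt2\|P_zx\|_{\ell_2}$. Together with (10), this gives $\|x\|_{\mathsf M_{\bar\jmath}}\le3\|P_zx\|_{\ell_2}\le6\|\hat P_zx\|_{\ell_2}$. ∎

Finite episodes cannot give relative accuracy at every frequency. They do give it after weighting by the notch. For an ordered pair of instances, define
$$X=L_1^{-1}L_2,\qquad Y=L_1^{-1}(P_2-P_1)W_{u,1}^{-1},$$
$$\psi_{12}=\gamma\|g_1Y\|+|g_1|^2\|XX^*-I\|,$$
where $g_1$ is the notch of instance 1 and the norms are pointwise on the circle.

**Lemma 5 (From episodes to frequencies).** *On the event of Lemma 3, the true instance and the final model, in either order, satisfy $\|\psi_{12}\|_2^2\le C\alpha^2/(d\ell)$ and $\|\psi_{12}\|_\infty\le C\alpha$.*

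*Proof.* Let $m=d\ell$, so $T=10m$. The filters $F=kg_1^oL_1^{-1}$ and $\Lambda=g_1^cW_{u,1}^{-1}$ are polynomials of degrees at most $3m$ and $m$.

Let $\mathsf F$ apply $F$ to a record of length $T$ and keep the outputs at times $[3m,10m)$. Let $\mathsf\Lambda$ apply $\Lambda$ to sequences supported on $[3m,4m)$; the result is supported on $[0,T/2)$. The matrix $\mathsf F\mathsf\Sigma_1\mathsf F^\top$ is Toeplitz with symbol $|kg_1^o|^2I$, and $P_{z,1}\Lambda=g_1^cG_1$. Lemma 2 and (9) therefore give
$$\|\mathsf F\mathsf\Sigma_1^{1/2}\|\le4,\qquad\|\mathsf M_{\bar\jmath}^{1/2}\mathsf\Lambda\|\le12.$$
By (8),
$$\gamma\|\mathsf F(\mathsf P_2-\mathsf P_1)\mathsf\Lambda\|_F\le96\alpha,\qquad\|\mathsf F(\mathsf\Sigma_2-\mathsf\Sigma_1)\mathsf F^\top\|_F\le48\alpha.$$

These two matrices are block Toeplitz. The first has symbol $kg_1Y$, with lags in $[0,4m]$. The second has symbol $|kg_1^o|^2(XX^*-I)$, with lags in $[-3m,3m]$. Every coefficient of each symbol occurs at least $m$ times in its matrix.

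Hence $\gamma kg_1Y$ and $|kg_1^o|^2(XX^*-I)$ have $2$-norm at most $C\alpha/\sqrt m$. Each has at most $6m+1$ coefficients, so by Cauchy–Schwarz each has peak norm at most $C\alpha$. The claim follows from $|k|\ge1/2$ and $|g_1^c|\le2$. ∎

### D. Performance of the notched controller

**Lemma 6.** *Suppose two members of $\mathcal C$ satisfy $\psi_{12},\psi_{21}\le1/4$ everywhere. Then the controller (1) of instance 1 with $D=g_1^2U_1$ stabilizes instance 2. Its excess cost there is at most $Cd\gamma^2(\|\psi_{12}\|_2^2+\varrho)$.*

*Proof.* Unindexed symbols refer to instance 1, and $\psi=\psi_{12}$. Put
$$G'=P_{z,2}W_u^{-1}=G+L_zY.$$
In the signals $\eta=W_uu$ and $\epsilon=W_y^{-1}(y-P_yu)$, instance 2 reads
$$z=L_zXe+G'\eta,\qquad \epsilon=VXe+VY\eta,$$
and the controller is $\eta=g^2U\epsilon$.

**Part a): stability.** By Lemmas 1 and 2, $\|g^2UVY\|\le2\psi\le1/2$. Hence
$$D_0=(I-g^2UVY)^{-1}g^2U\in\mathcal S_0.$$
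The controller is therefore stabilizing, with closed loop
$$Z'=(L_z+G'D_0V)X.$$
The definition of $\psi$ gives
$$\|gG'\|\le3,\qquad\|gX\|\le3. \tag{11}$$
Since $L_zX=L_{z,2}$, it follows that $\|Z'\|_\infty\le19\gamma$.

**Part b): an identity for the excess cost.** Let $E=Z'-Z_2$. Then $\|E\|_\infty\le21\gamma$, and the excess cost is $\|E\|_2^2$. As a difference of two closed loops of instance 2, $E=G'DVX$ for some $D\in\mathcal S_0$. Put $\hat E=GDV$.

The orthogonality in (2), applied to each instance, gives $\langle Z_2,g_2^2E\rangle=0$ and $\langle Z,g_2^2\hat E\rangle=0$. Therefore
$$\langle E,g_2^2E\rangle=\int g_2^2\operatorname{tr}\big(Z'^*E-Z^*\hat E\big). \tag{12}$$

**Part c): a pointwise bound.** Exchanging the two instances in (11) gives $\|g_2X^{-1}\|\le3$ and $|g_2|\,\|Gx\|\le3\|G'x\|$ for all $x$. Thus, at every frequency,
$$|g_2|^2\|\hat E\|_F\le9\|E\|_F. \tag{13}$$
We claim that the integrand in (12) has modulus at most
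$$C\sqrt d\,\gamma\,(\psi+|g-1|)\,\|E\|_F. \tag{14}$$

Where $|g-1|\ge1/2$, this follows from (13) and the peak bounds on $Z'$ and $Z$.

Elsewhere $|g|>1/2$, so
$$\|G'-G\|\le2\psi,\qquad\|XX^*-I\|\le4\psi,\qquad\|D_0-U\|\le C\gamma(\psi+|g-1|).$$
The trace in (12) equals $\operatorname{tr}(\mathcal R^*DV)$, where
$$\mathcal R=G'^*(L_z+G'D_0V)XX^*-G^*(L_z+GUV).$$
Replacing one factor at a time shows that $\|\mathcal R\|\le C\gamma(\psi+|g-1|)$. Since $\|DV\|_F=\|\hat E\|_F$, inequality (13) again yields (14).

**Part d): conclusion.** We also have
$$\big|\langle E,g_2^2E\rangle-\|E\|_2^2\big|\le C\sqrt d\,\gamma\,\|g_2-1\|_2\|E\|_2.$$
Combining this with (12), (14) and Cauchy–Schwarz gives
$$\|E\|_2\le C\sqrt d\,\gamma\big(\|\psi\|_2+\|g-1\|_2+\|g_2-1\|_2\big).$$
Lemma 2 completes the proof. ∎

### E. Proof of Theorem 2

Work on the event of Lemma 3. Claim 1 follows from Lemma 4.

Choose $\alpha$ small enough that the peak bound in Lemma 5 is at most $1/4$. Apply Lemma 6 with the final model as instance 1 and the true system as instance 2. The returned controller is stabilizing, and its excess cost is at most
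$$Cd\gamma^2\Big(\frac1{d\ell}+\varrho\Big)\le \frac{Cd^2\gamma^2(1+\log\ell)}{\ell}\le\varepsilon.$$
The number of samples is $(\bar\jmath+1)NT$, which has the stated order. Only $\bar\jmath$ and $N$ depend on $\kappa$, each logarithmically. ∎

## VII. Conclusion

When experiments are charged the control cost and the penalized signal is recorded, small stability margins of the LQG controller do not make it hard to learn. The asymptotic price of a parameter is controlled by the best achievable $\mathcal H_\infty$ performance. In finite samples, what matters is the quality of the initial controller, while nearly singular weights and noise contribute only logarithms. The hardness of Doyle's example in [1] thus comes from restricting the experiment, whereas the non-minimum phase example is hard in itself. It remains open whether Theorem 2 can be achieved in polynomial time, and what its sharp dependence on dimension is.
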